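# Eigenvalues and Positive Definiteness of the Column-wise Precision Matrix Estimator with a Known Graphical Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the graph of a Gaussian model is known, each column of the precision matrix can be estimated by inverting one block of the sample covariance matrix. We ask when the matrix assembled from these columns is positive definite. We answer this for degrees $d$ proportional to the sample size $n$, assuming that two nodes share few neighbors and that individual partial correlations are small. On nearly regular graphs, the eigenvalues of the symmetrized estimator follow a semicircle law, and we find the exact limits of its extreme eigenvalues and of its operator norm error after bias correction. Positive definiteness has a sharp threshold. The threshold is $d/n=(5-\sqrt{17})/4\approx0.219$ if the smallest eigenvalue of the standardized precision matrix is at least $1/2$, and is an explicit smaller number otherwise.

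## 1 Introduction

A precision matrix is positive definite, and most of its uses depend on this. An indefinite estimate defines no Gaussian likelihood, gives negative squared Mahalanobis distances, and produces unbounded confidence regions. The inverse of the sample covariance matrix is positive definite whenever it exists. Estimators built one column at a time have no such guarantee.

Le and Zhong (2021) studied a simple estimator of this kind for a known graph. Its $i$-th column comes from inverting the sample covariance matrix of node $i$ and its neighbors. It is also the local estimator of Wiesel and Hero (2012), who proposed averaging it with its transpose. Meng et al. (2014) bounded its error in Frobenius norm, and Lunde et al. (2022) combined it with shrinkage. The entrywise bound of Le and Zhong implies positive definiteness when $d^2\log p=o(n)$, where $p$ is the dimension. For a blockwise version on lattices, Chen and Sanz-Alonso (2024) bounded the operator norm error up to constants. However, the estimator can be computed for $d$ almost as large as $n$, and these results do not say where in that range positive definiteness is lost.

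Locating that point requires the exact edge of the spectrum. Sharp results are available for sparse matrices with independent entries (Bandeira and van Handel, 2016) and for jointly Gaussian matrices (Bandeira et al., 2023). The outliers created by a deterministic perturbation are also well understood (Péché, 2006; Benaych-Georges and Nadakuditi, 2011; Au, 2023). These theorems do not cover the present estimator, whose entries come from $p$ matrix inversions that reuse the same data.

This paper determines the spectrum when $d/n\to\gamma\in(0,1)$, neighborhoods overlap little, and partial correlations are individually small. After a bias correction and averaging with the transpose, the error on a nearly regular graph has operator norm converging to
$$\sqrt{2\gamma(2-\gamma)/(1-\gamma)}.$$
We also obtain the limiting eigenvalue distribution, the extreme eigenvalues, and the threshold for positive definiteness. The corresponding one-sided bounds hold for irregular graphs with the same maximum degree.

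The main step writes the error as a Gaussian divergence. It is modeled on the splitting into creation and annihilation operators used in free probability (Haagerup and Pisier, 1993). Dependence between the columns leaves an extra term that need not be small. We show that this term has a favorable sign, because an off-diagonal entry of an inverse Wishart matrix defines a negative semidefinite kernel.

Section 2 sets up the estimator and its error. Section 3 contains the main results, Section 4 evaluates them in examples, and Section 5 concludes. The supporting lemmas are proved in the Appendix.

## 2 The estimator and its error matrix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. For a square matrix $M$, let $M^s=(M+M^T)/2$. We call $M$ positive definite if $v^TMv>0$ for all $v\neq0$, that is, if $\lambda_{\min}(M^s)>0$. A matrix is $o_P(1)$ if its operator norm is. Constants $C$ do not depend on $n$ or on the nodes involved.

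We observe $n$ independent Gaussian vectors in $\mathbb R^p$ with a common unknown mean and covariance $\Sigma=\Omega^{-1}$, where $\Omega=(\omega_{ij})=(w_1,\dots,w_p)$. A graph on $\{1,\dots,p\}$ is given, and $\omega_{ij}=0$ for distinct nonadjacent nodes. Let $N_i$ be the set of neighbors of $i$, not including $i$, and let $d_i=|N_i|$. Let $S$ be the sample covariance matrix, and let $B_i$ have the columns $e_j$, $j\in N_i\cup\{i\}$. The estimator of Le and Zhong (2021) is
$$\hat\Omega=(\hat w_1,\dots,\hat w_p),\qquad \hat w_i=B_i(B_i^TSB_i)^{-1}B_i^Te_i .$$
Rescaling the variables multiplies $\hat\Omega$ on both sides by the same diagonal matrix, which preserves positive definiteness. We therefore standardize so that $\omega_{ii}=1$. Then $P=I-\Omega$ is the matrix of partial correlations.

Put $m=n-1$. We may write $S=X^TX/m$, where $X=(x_1,\dots,x_p)$ has $m$ independent $N(0,\Sigma)$ rows. Let $Y=X\Omega=(y_1,\dots,y_p)$. Let $K_i$ be $(X_{N_i}^TX_{N_i})^{-1}$, padded with zeros to a $p\times p$ matrix, and define
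$$D_i=XK_i,\qquad u_{ij}=D_ie_j,\qquad Q_i=I_m-XK_iX^T .$$
Thus $D_i^TD_i=K_i$, and $Q_i$ projects onto the orthogonal complement of $\{x_j:j\in N_i\}$. The *error matrix* is
$$W=(D_1^Ty_1,\dots,D_p^Ty_p).$$

**Lemma 1.** *If $m>d_i+2$, then*
$$\hat w_i=\frac{m}{\|Q_iy_i\|^2}\,(w_i-We_i),\qquad \|Q_iy_i\|^2\sim\chi^2_{m-d_i},\qquad \mathrm E\hat w_i=\frac{m}{m-d_i-2}\,w_i .$$

*Proof:* Block inversion gives $\hat w_i=m(e_i-D_i^Tx_i)/\|Q_ix_i\|^2$. Since $y_i-x_i=X(w_i-e_i)$ and $w_i-e_i$ is supported on $N_i$, we have $Q_ix_i=Q_iy_i$ and $D_i^Ty_i=D_i^Tx_i+w_i-e_i$. This proves the first identity. The vector $y_i$ is $N(0,I_m)$ and independent of $\{x_j:j\ne i\}$. Given these columns, $Q_iy_i$ and $D_i^Ty_i$ are independent centered Gaussian vectors, which gives the other two claims. $\square$

Define the bias-corrected estimator $\tilde\Omega$ by multiplying column $i$ of $\hat\Omega$ by $(m-d_i-2)/m$. On a regular graph it is a positive multiple of $\hat\Omega$.

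## 3 Main results

The dimension, the graph and $\Omega$ depend on $n$. Let
$$c=\max\Big\{1,\ \max_{i\ne j}|N_i\cap N_j|\Big\},\qquad \rho=\max_{i\ne j}|\omega_{ij}|.$$
We use the following conditions.

- **(C1)** $\omega_{ii}=1$ for all $i$, and $C_0\le\lambda_{\min}(\Omega)\le\lambda_{\max}(\Omega)\le C_0^{-1}$ for a constant $C_0>0$.
- **(C2)** $\max_id_i/n\to\gamma\in(0,1)$.
- **(C3)** $c\,(\log p)^2\,(n^{-1/2}+n^{1/2}\rho)\to0$.
- **(C4)** $\min_id_i/n\to\gamma$.

*Remark 1.* Condition (C1) bounds $\sum_j\omega_{ij}^2$. At a node whose degree is of order $n$, the root mean square partial correlation is therefore $O(n^{-1/2})$. Condition (C3) asks every partial correlation to be somewhat smaller than this. It does not force $\|\Omega-I\|$ to be small, as Section 4 shows.

*Remark 2.* Some restriction on $c$ is necessary for the threshold below. For a disjoint union of cliques, $\hat\Omega$ consists of inverse Wishart blocks and is positive definite for every $\gamma<1$.

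All limits are expressed through the number $\sigma>0$ defined by
$$\sigma^2=\frac\gamma2\Big(\frac1{1-\gamma}+1\Big)=\frac{\gamma(2-\gamma)}{2(1-\gamma)} .$$
The two summands come from the variance of $W_{ij}$ and its covariance with $W_{ji}$. The first theorem gives the size of the error and the bulk of the spectrum.

**Theorem 1.** *Under (C1)–(C3),*
$$\|\tilde\Omega^s-\Omega\|\le2\sigma+o_P(1).$$
*If (C4) also holds, then $\|\tilde\Omega^s-\Omega\|\to2\sigma$ in probability and $(1-\gamma)\hat\Omega=\tilde\Omega+o_P(1)$. In that case the empirical eigenvalue distribution of $\tilde\Omega^s$ converges weakly, in probability, to the semicircle law on $[1-2\sigma,1+2\sigma]$.*

*Proof:* Let $W^0$ be the error matrix computed on the same graph with $Z=X\Omega^{1/2}$ in place of both $X$ and $Y$. Put $H=(W^0)^s$. Lemmas 4 and 6 in the Appendix give
$$W-W^0=o_P(1),\qquad \|W^0\|=O_P(1),\qquad \|H\|\le2\sigma+o_P(1).$$
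By Lemma 1 and chi-square tail bounds, $\tilde\Omega=(\Omega-W)\Lambda$ with $\Lambda$ diagonal and $\Lambda=I+o_P(1)$. Hence $\|\tilde\Omega\|=O_P(1)$ and
$$\tilde\Omega^s=I-P-H+o_P(1).\tag{1}$$
This proves the upper bound and, under (C4), the comparison with $\hat\Omega$.

Under (C4), Lemma 7 shows that $p^{-1}\mathrm{tr}(\lambda I-H)^{-1}\to g(\lambda)$ in probability for every $\lambda>2\sigma$. Here $g$ is the Stieltjes transform of the semicircle law on $[-2\sigma,2\sigma]$. A measure on this interval is determined by these values, so the eigenvalue distribution of $H$ converges to that law. In particular $\|H\|\ge2\sigma-o_P(1)$. Finally, $\|P\|_F^2/p\le m\rho^2\to0$, so the Hoffman–Wielandt inequality shows that $P$ does not affect the limiting distribution in (1). $\square$

Although $P$ does not change the bulk, it can move the extreme eigenvalues. Put $\theta_-=1-\lambda_{\min}(\Omega)$ and $\theta_+=\lambda_{\max}(\Omega)-1$, and define
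$$\varphi(\theta)=\begin{cases}2\sigma,&0\le\theta\le\sigma,\\ \theta+\sigma^2/\theta,&\theta>\sigma.\end{cases}$$
This is the function that also describes outliers of deformed Wigner matrices (Péché, 2006).

**Theorem 2.** *Under (C1)–(C3),*
$$\lambda_{\min}(\tilde\Omega^s)\ge1-\varphi(\theta_-)+o_P(1),\qquad \lambda_{\max}(\tilde\Omega^s)\le1+\varphi(\theta_+)+o_P(1).$$
*If (C4) also holds, both relations are equalities.*

*Proof:* By (1), the first claim concerns $\lambda_{\max}(P+H)$. Passing to a subsequence, assume that $\theta_-=\lambda_{\max}(P)\to\theta$. Fix $\lambda>2\sigma$. With probability tending to one, $R=(\lambda I-H)^{-1}$ is positive definite, and then
$$\lambda_{\max}(P+H)<\lambda\iff\lambda_{\max}(R^{1/2}PR^{1/2})<1 .$$
By Lemma 8, the eigenvalue on the right lies between $\theta\min_iR_{ii}$ and $\theta\max_iR_{ii}$, up to $o_P(1)$. By Lemma 7 it is at most $\theta g(\lambda)+o_P(1)$, with equality under (C4).

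The function $g$ decreases from $1/\sigma$ to $0$ on $(2\sigma,\infty)$, and $g(\theta+\sigma^2/\theta)=1/\theta$ when $\theta>\sigma$. Hence $\lambda_{\max}(P+H)\le\varphi(\theta)+o_P(1)$, with equality under (C4) if $\theta>\sigma$. If $\theta\le\sigma$, equality under (C4) follows from the semicircle law in Theorem 1. The same argument for $-P$ and $-H$ proves the second claim. $\square$

We can now answer the question of positive definiteness.

**Theorem 3.** *Assume (C1)–(C3) and $\lambda_{\min}(\Omega)\to\ell$. Define*
$$\gamma^*(\ell)=1+\tau-\sqrt{1+\tau^2},\qquad \tau=\begin{cases}1/4,&\ell\ge1/2,\\ \ell(1-\ell),&\ell<1/2,\end{cases}$$
*so that $\gamma^*(\ell)=(5-\sqrt{17})/4$ for all $\ell\ge1/2$.*

*(a) If $\gamma<\gamma^*(\ell)$, then $\tilde\Omega$ is positive definite with probability tending to one.*

*(b) If (C4) also holds, then for each of $\hat\Omega$ and $\tilde\Omega$, the probability of being positive definite tends to one when $\gamma<\gamma^*(\ell)$ and to zero when $\gamma>\gamma^*(\ell)$.*

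*Proof:* By Theorems 1 and 2, it suffices to find the sign of $1-\varphi(1-\ell)$. The number $\varphi(1-\ell)$ is strictly increasing in $\sigma$. It equals one at $\sigma=1/2$ if $\ell\ge1/2$, and at $\sigma^2=\ell(1-\ell)$ otherwise. Also, $\sigma^2$ is strictly increasing in $\gamma$. The equation $\sigma^2=\tau$ reads $\gamma^2-2(1+\tau)\gamma+2\tau=0$, whose root in $(0,1)$ is $\gamma^*(\ell)$. $\square$

*Remark 3.* The failure above the threshold is a property of this estimator. The maximum likelihood estimator exists almost surely, and is positive definite, as soon as $m>\max_id_i$ (Gross and Sullivant, 2018).

## 4 Numerical examples

The values in this section are evaluations of the limiting formulas, not simulations.

### 4.1 Accuracy of the estimator

Consider the conditional autoregressive model $\Omega=I-\theta A/\max_id_i$, where $A$ is the adjacency matrix and $0\le\theta<1$ is fixed. It satisfies (C1), and (C3) reduces to $c\log^2p=o(\sqrt n)$. Under (C4) we have $\ell=1-\theta$.

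All four conditions hold for point–line incidence graphs of projective planes of order asymptotic to $\gamma n$, for which $c=1$. They also hold, with probability tending to one, for Erdős–Rényi graphs with mean degree $\gamma n$ and $p\asymp n^b$, for any $b>3/2$.

Table 1 gives the limiting error and the limiting proportion of negative eigenvalues. When $x=1/(2\sigma)<1$, this proportion is $(\arccos x-x\sqrt{1-x^2})/\pi$.

*Table 1: Limits from Theorem 1.*

| $\gamma$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 | 0.8 |
|---|---|---|---|---|---|---|
| Operator norm error of $\tilde\Omega^s$ | 0.453 | 0.650 | 0.949 | 1.207 | 1.732 | 3.098 |
| Proportion of negative eigenvalues | 0 | 0 | 0 | 0.04 | 0.15 | 0.30 |

### 4.2 The threshold

Table 2 shows how the threshold depends on the strength of dependence. It is unchanged until $\theta$ passes $1/2$. After that, an outlying eigenvalue reaches zero before the bulk does. With $\theta=0.9$, positive definiteness requires about $11.6$ observations per neighbor, compared with $4.6$ for independent variables.

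*Table 2: Thresholds from Theorem 3.*

| $\theta$ | $\le0.5$ | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|
| $\gamma^*(1-\theta)$ | 0.219 | 0.188 | 0.147 | 0.086 | 0.046 |

## 5 Conclusion

On nearly regular graphs with little overlap between neighborhoods and small partial correlations, the column-wise estimator stops being positive definite long before it stops being computable. We have located the transition exactly and described the spectrum on both sides of it.

The theorems do not cover the critical case $\gamma=\gamma^*$, individual partial correlations of constant size, or heavily overlapping neighborhoods such as those of banded graphs. In particular, we do not know whether $\gamma<(5-\sqrt{17})/4$ suffices at $\Omega=I$ without a restriction on $c$.

## APPENDIX

Assume (C1)–(C3) throughout. Then $n\le Cp$, $c=o(\sqrt m)$ and $\log^4p=o(m)$. The matrix $Z=(z_1,\dots,z_p)$ has independent standard normal entries, with $X=Z\Omega^{-1/2}$ and $Y=Z\Omega^{1/2}$. A superscript $0$ marks an object computed with $Z$ in place of $X$ and $Y$.

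We write $\partial_l$ for the derivative with respect to $z_l$. It is a gradient for scalar functions and a Jacobian matrix for vector functions. The symbol $\|\nabla f\|^2$ denotes the sum of squares of all partial derivatives, with respect to $Z$, of all entries of $f$.

We use standard Gaussian facts without further comment: concentration, the Poincaré inequality, bounds on extreme singular values, and the Hanson–Wright inequality. For the last, if the $m\times m$ matrix $M$ is independent of $z\sim N(0,I_m)$, then for each fixed $a$,
$$|z^TMz-\mathrm{tr}M|\le C\|M\|\sqrt{m\log p}\tag{2}$$
with probability at least $1-p^{-a}$ (Vershynin, 2018, Chapter 6).

Two deterministic facts will also be needed. First, differentiating the inverse gives, for fixed $v\in\mathbb R^p$,
$$\frac{\partial(D_iv)}{\partial x_l}=(K_iv)_l\,Q_i-u_{il}(D_iv)^T,\tag{3}$$
which vanishes unless $l\in N_i$. Second, put $\eta=\rho\sqrt{cm}$. For any set $U$ of at most $m$ nodes, the columns indexed by $U$ satisfy
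$$\|(\Omega^{\pm1/2}-I)_{\cdot U}\|\le C\eta.\tag{4}$$
Indeed, $P^2$ has diagonal entries at most $m\rho^2$ and off-diagonal entries at most $c\rho^2$ in absolute value, so $\|P_{\cdot U}\|^2\le2\eta^2$. By (C1), $\Omega^{\pm1/2}-I$ is $P$ multiplied on the left by a matrix of bounded norm.

**Lemma 2.** *For each fixed $a$ and all large $n$, there is an event $\mathcal G$ of probability at least $1-p^{-a}$ on which the following hold for all $i$. Parts (i) and (ii) also hold with superscript $0$.*

*(i) $\|K_i\|\le C/m$ and $\|X_{N_i}\|^2+\|y_i\|^2\le Cm$.*

*(ii) The matrices with columns $(Q_ky_k)_{k\in N_i}$ and $(D_k^Ty_k)_{k\in N_i}$ have squared norms at most $Ccm$ and $Cc$, respectively.*

*(iii) $\|D_i-D_i^0\|\le C\eta/\sqrt m$.*

*(iv) Uniformly for $j,l\in N_i$,*
$$|(m-d_i)(K_i^0)_{jl}-1_{\{j=l\}}|+|W^0_{ji}|\le C\sqrt{\frac{\log p}m},\qquad \mathrm{tr}(Q_i^0Q_j^0)=\frac{(m-d_i)(m-d_j)}m+o(m).$$

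*Proof:* Part (i) follows from (C1), (C2) and the singular value bounds for Gaussian matrices. The same bounds and (4) give $\|X_{N_i}-Z_{N_i}\|\le C\eta\sqrt m$, which together with (i) implies (iii).

For (ii), the graph induced on $N_i$ has maximum degree at most $c$. Hence $N_i$ splits into at most $c+1$ sets $J$ containing no edge. The vectors $y_k$, $k\in J$, are independent standard Gaussians. They are independent of $\{x_l:l\notin J\}$, and these columns determine $Q_k$ and $D_k$ for $k\in J$.

Condition on these columns and take a unit vector $b$. Then $\sum_{k\in J}b_kQ_ky_k$ has a covariance with norm at most $1$ and trace at most $m$. When $\|K_k\|\le C/m$, the covariance of $\sum_{k\in J}b_kD_k^Ty_k$ has norm at most $C/m$ and trace at most $C$. Concentration and a $1/2$-net of at most $5^m$ vectors $b$ bound the two squared operator norms on $J$ by $Cm$ and $C$, outside an event of probability $e^{-m}$. Summing over the sets $J$ proves (ii).

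For (iv), the inverse of a $k\times k$ principal submatrix of $K_i^0$ on $N_i$ is standard Wishart with $m-d_i+k$ degrees of freedom. We use $k=1,2$. Also, $W_{ji}^0$ is conditionally $N(0,(K_i^0)_{jj})$. This gives the first bound.

Deleting $N_i\cap N_j$ from $N_j$ changes $Q_j^0$ by a projection of rank at most $c$ and makes it independent of the uniformly distributed projection $Q_i^0$. For fixed projections $Q,Q'$, the map $O\mapsto\mathrm{tr}(OQO^TQ')$ is $2\sqrt m$-Lipschitz in Frobenius norm. Concentration on the special orthogonal group (Vershynin, 2018, Section 5.2) gives the trace formula, with error $O(c+\sqrt{\log p})$. $\square$

Each node lies in at most $m$ neighborhoods. So on $\mathcal G$, for every $v\in\mathbb R^p$,
$$\|u_{ij}\|^2\le C/m,\qquad \|D_i\|_F\le C,\qquad \sum_i\|D_iv\|^2+m\sum_i\|K_iv\|^2\le C\|v\|^2.\tag{5}$$

The next lemma replaces a leading eigenvector by a smooth function of the data. Write $\mathcal D(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, whose largest eigenvalue is $\|M\|$.

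**Lemma 3.** *Let $F$ be one of $\pm H-2\sigma I$, $\mathcal D(W^0)$ and $\mathcal D(W-W^0)$. For each fixed $T\ge1$, there is a random matrix $\Psi$ such that $\|\Psi\|_F\le1$,*
$$\max\{\lambda_{\max}(F),0\}\le\mathrm{tr}(\Psi^TF\Psi)+2/T,$$
*and, on $\mathcal G$,*
$$\|\nabla\Psi\|^2\le CT^2c\log^2p=o(\sqrt m).$$

*Proof:* We first show that, on $\mathcal G$, every fixed unit vector $b$ satisfies
$$\|\nabla(W^Tb)\|^2+\|\nabla(Wb)\|^2\le Cc.\tag{6}$$
By (C1) it suffices to differentiate with respect to $X$ and $Y$ as separate variables. By (3),
$$\frac{\partial W_{jk}}{\partial y_k}=u_{kj},\qquad \frac{\partial W_{jk}}{\partial x_l}=(K_k)_{lj}Q_ky_k-W_{lk}u_{kj}.$$
The squared gradient of $(W^Tb)_k$ is therefore at most $C(\|D_kb\|^2+m\|K_kb\|^2)$, and the sum over $k$ is bounded by (5). For $Wb$, the derivatives in $Y$ contribute $\sum_kb_k^2\|D_k\|_F^2\le C$. For the derivatives in $X$, Lemma 2(ii) gives
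$$\sum_{j,l}\Big\|\sum_{k\in N_j}b_k(K_k)_{lj}Q_ky_k\Big\|^2\le Ccm\sum_kb_k^2\|K_k\|_F^2\le Cc,$$
$$\sum_{j,l}\Big\|\sum_{k\in N_j}b_kW_{lk}u_{kj}\Big\|^2\le Cc\sum_kb_k^2\|D_k\|_F^2\le Cc.$$
This proves (6), and the same proof applies to $W^0$. Consequently $\|\sum_\alpha F_\alpha^2\|\le Cc$, where $F_\alpha$ ranges over the partial derivatives of $F$ with respect to the entries of $Z$.

Put $t=T\log p$ and
$$\Psi=e^{tF/2}\big/\sqrt{1+\mathrm{tr}\,e^{tF}}.$$
Append $0$ to the eigenvalues of $F$. Then $\mathrm{tr}(\Psi^TF\Psi)$ is the average of this list with weights proportional to $e^{t\lambda}$. The weights have entropy at most $\log(2p+1)$, so the average is within $\log(2p+1)/t\le2/T$ of the maximum.

For the gradient, use an eigenbasis of $F$ and the inequality $\{(e^x-e^y)/(x-y)\}^2\le(e^{2x}+e^{2y})/2$. They give
$$\|\nabla e^{tF/2}\|^2\le\frac{t^2}4\sum_\alpha\mathrm{tr}(F_\alpha^2e^{tF})\le Cct^2\,\mathrm{tr}\,e^{tF}.$$
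The derivative of $M\mapsto M/(1+\|M\|_F^2)^{1/2}$ has norm at most $(1+\|M\|_F^2)^{-1/2}$, which finishes the proof. $\square$

We record why expectations involving $\Psi$ can be computed on $\mathcal G$. The functions differentiated below are smooth except where some $X_{N_i}$ or $Z_{N_i}$ loses rank, an algebraic set of codimension at least two. They and their first derivatives are bounded by polynomials of fixed degree in $p$, $\|Z\|_F$, $\max_i\mathrm{tr}K_i$ and $\max_i\mathrm{tr}K_i^0$. Each fixed moment of these variables is at most polynomial in $p$, by the inverse chi-square moment formula.

These functions therefore belong to the Gaussian Sobolev space, and integration by parts is valid. Moreover, if $a$ in Lemma 2 is large enough, the Cauchy–Schwarz inequality shows that $\mathcal G^c$ contributes $o(1)$ to every sum of expectations below.

In Lemmas 4–6, an expression that is quadratic in a column of $\Psi$ and its derivatives is understood to be summed over the columns.

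**Lemma 4.** $\|W-W^0\|=o_P(1)$.

*Proof:* Take $F=\mathcal D(W-W^0)$ in Lemma 3, and split a column of $\Psi$ into $\phi,\psi\in\mathbb R^p$. Let $\tilde\partial_i=\sum_k(\Omega^{1/2})_{ki}\partial_k$. Then $\tilde\partial_ix_j=0$ for $j\ne i$, so $\tilde\partial_iD_i=0$. Integrating by parts in $\phi^TW\psi=\sum_i\psi_i\,y_i^TD_i\phi$ gives
$$\mathrm E\,\phi^TW\psi=\sum_i\mathrm E\Big\{(D_i\phi)^T\tilde\partial_i\psi_i+\psi_i\sum_{j\in N_i}u_{ij}^T\tilde\partial_i\phi_j\Big\}.\tag{7}$$
The same formula holds for $W^0$, with $D_i^0$ and $\partial_i$.

By Lemma 2(iii), we have $\sum_i\|(D_i-D_i^0)\phi\|^2\le C\eta^2\|\phi\|^2$ and $\|D_i-D_i^0\|_F\le C\eta$. By (4),
$$\sum_i\|(\tilde\partial_i-\partial_i)\psi_i\|^2+\sum_j\sum_{i\in N_j}\|(\tilde\partial_i-\partial_i)\phi_j\|^2\le C\eta^2\|\nabla\Psi\|^2.$$
Subtract the two versions of (7), and use (5) and Cauchy–Schwarz. This yields
$$\mathrm E\|W-W^0\|\le CT\eta\sqrt c\,\log p+2/T+o(1).$$
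The first term tends to zero by (C3), and $T$ is arbitrary. $\square$

From now on every object other than $P$ is computed from $Z$, and we drop the superscript $0$. The following lemma controls the dependence between $K_i$ and the test matrix. It is an inequality because the dependence term is discarded by its sign.

**Lemma 5.** *Let $\psi$ range over the columns of the matrix $\Psi$ for $F=\pm H-2\sigma I$. For deterministic weights $a_i\in[0,3]$,*
$$\sum_ia_i\,\mathrm E\|D_i\psi\|^2\le\sum_i\frac{a_i}{m-d_i}\sum_{j\in N_i}\mathrm E\psi_j^2+o(1).$$

*Proof:* For $j\in N_i$, let $\phi^i_j$ be obtained from $\psi_j$ by integrating out $z_l$, $l\in N_i\setminus\{j\}$. Set $\phi_j^i=0$ for $j\notin N_i$. Two distinct nodes lie together in at most $c$ neighborhoods. Hence Lemma 2(i) and the Poincaré inequality give
$$\sum_i\mathrm E\|D_i(\psi-\phi^i)\|^2\le\frac Cm\sum_i\sum_{j\ne l\in N_i}\mathrm E\|\partial_l\psi_j\|^2+o(1)\le\frac{Cc}m\,\mathrm E\|\nabla\Psi\|^2+o(1)=o(1).$$
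By (5), it therefore suffices to bound $\sum_ia_i\,\mathrm E(\phi^i)^TK_i\phi^i$. Its diagonal terms are at most the asserted bound, by Lemma 2(iv) and Jensen's inequality.

For the off-diagonal terms, fix $i$ and condition on $\{z_k:k\notin N_i\}$. Now $\phi^i_j$ is a function of $z_j$ alone. For distinct $j,l\in N_i$, put $G=(z_j,z_l)$. The corresponding $2\times2$ block of $K_i$ is $(G^TQG)^{-1}$, where $Q$ is a uniformly distributed projection of rank $m-d_i+2$, independent of $G$.

By rotation invariance, the conditional mean of this block given $G$ is $\kappa_i(G^TG)^{-1}$ for a constant $\kappa_i$. Taking expectations shows that $\kappa_i=(m-3)/(m-d_i-1)\le C$. Thus
$$\mathrm E\{(K_i)_{jl}\mid z_j,z_l\}=-\kappa_i\,k(z_j,z_l),\qquad k(x,y)=\frac{r}{\|x\|\|y\|(1-r^2)},\qquad r=\frac{x^Ty}{\|x\|\|y\|}.$$

Let $\mathcal K$ be the integral operator with kernel $k$ on $L^2(N(0,I_m))$. The variable $r^2$ has the $\mathrm{Beta}(1/2,(m-1)/2)$ law and is independent of the norms. So $\mathrm Ek^2\le Cm^{-3}$ and $\|\mathcal K\|\le Cm^{-3/2}$. The expansion $r/(1-r^2)=r+r^3+\cdots$ shows that $\mathcal K$ is positive semidefinite.

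With $\Phi=\sum_j\phi_j^i\in L^2(N(0,I_m))$, the conditional expectation of the off-diagonal sum is
$$-\kappa_i\langle\Phi,\mathcal K\Phi\rangle+\kappa_i\sum_j\langle\phi_j^i,\mathcal K\phi_j^i\rangle\le Cm^{-3/2}\sum_j\|\phi_j^i\|_{L^2}^2.$$
After taking expectations and summing over $i$, this is at most $Cm^{-1/2}$. $\square$

**Lemma 6.** *We have $\|W\|=O_P(1)$ and $\|H\|\le2\sigma+o_P(1)$.*

*Proof:* For a vector field $f=(f_1,\dots,f_p)$ with $f_k\in\mathbb R^m$, define its Gaussian divergence by $\delta(f)=\sum_k(z_k^Tf_k-\mathrm{tr}\,\partial_kf_k)$. For $f$ and scalar $h$ in the Gaussian Sobolev space,
$$\mathrm E\,h\,\delta(f)=\sum_k\mathrm E\,f_k^T\partial_kh,\qquad \mathrm E\,\delta(f)^2=\sum_k\mathrm E\|f_k\|^2+\sum_{k,l}\mathrm E\,\mathrm{tr}(\partial_lf_k\,\partial_kf_l);\tag{8}$$
see Nualart (2006, Section 1.3).

For $F=\mathcal D(W)$, let $\phi,\psi$ be the two halves of a column of $\Psi$. For $F=\pm H-2\sigma I$, let $\phi=\psi$ be a column. For each node $i$, define two fields $f^i$ and $h^i$ whose only nonzero blocks are
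$$f^i_i=D_i\phi,\qquad h^i_j=\psi_ju_{ji}\quad(j\in N_i).$$
By (7) and the first identity in (8),
$$\mathrm E\,\phi^TW\psi=\sum_i\mathrm E\{\psi_i\,\delta(f^i)+\phi_i\,\delta(h^i)\}.\tag{9}$$
We compute the second moments of these divergences. All pointwise bounds are on $\mathcal G$, where
$$L:=1+\|\nabla\Psi\|^2=o(\sqrt m),\qquad\text{and hence}\qquad cL/m\to0.$$

*Step 1: the fields $f^i$.* Since $D_i$ does not depend on $z_i$, we have $\sum_i\|\partial_if_i^i\|_F^2\le CL/m$. Therefore
$$\sum_i\mathrm E\,\delta(f^i)^2=\sum_i\mathrm E\|D_i\phi\|^2+o(1).\tag{10}$$

*Step 2: the fields $h^i$.* For $j,l\in N_i$,
$$\partial_lh_j^i=u_{ji}(\partial_l\psi_j)^T+\psi_j\,\partial_lu_{ji}.$$
The trace terms in (8) with $l=j$ sum to
$$\sum_{i,j}(u_{ji}^T\partial_j\psi_j)^2=\sum_j\|D_j^T\partial_j\psi_j\|^2\le CL/m.$$
For $l\ne j$, formula (3) and Lemma 2(iv) give $\|\partial_lu_{ji}\|_F^2\le C\log p/m^2$. This derivative vanishes unless $i,j,l$ form a triangle, and for each $j$ there are at most $cm$ such pairs $(i,l)$. The remaining trace terms are thus bounded in absolute value by
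$$\sum_i\sum_{j\ne l\in N_i}\|\partial_lh_j^i\|_F^2\le\frac{Cc(L+\log p)}m=o(1).$$
Since $\sum_i\|u_{ji}\|^2=\mathrm{tr}K_j$, Lemma 2(iv) yields
$$\sum_i\mathrm E\,\delta(h^i)^2=\sum_j\frac{d_j}{m-d_j}\,\mathrm E\psi_j^2+o(1).\tag{11}$$
By (5), both (10) and (11) are bounded. Then (9) and Lemma 3 give $\mathrm E\|W\|\le C$, which is the first claim.

*Step 3: the covariance.* Now let $\phi=\psi$. The fields $f^i$ and $h^i$ occupy disjoint blocks. Polarizing (8) gives
$$\mathrm E\,\delta(f^i)\delta(h^i)=\sum_{j\in N_i}\mathrm E\,\mathrm{tr}(\partial_jf_i^i\,\partial_ih_j^i).$$
By (3), $\partial_jf_i^i=U_1+U_2+U_3$ and $\partial_ih_j^i=V_1+V_2$, where
$$U_1=(K_i\psi)_jQ_i,\qquad U_2=u_{ij}(\partial_j\psi_j-D_i\psi)^T,\qquad U_3=\sum_{l\in N_i\setminus\{j\}}u_{il}(\partial_j\psi_l)^T,$$
$$V_1=\psi_j(K_j)_{ii}Q_j,\qquad V_2=u_{ji}(\partial_i\psi_j-\psi_ju_{ji})^T.$$
Summing over ordered pairs of adjacent nodes, (5) and Lemma 2(i) give
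$$\sum\|U_1\|_F^2\le C,\qquad \sum\|U_2\|_F^2\le CL,\qquad \sum\|U_3\|_F^2\le CcL/m,$$
$$\sum\|V_1\|_F^2\le C,\qquad \sum\|V_1\|^2\le C/m,\qquad \sum\|V_2\|_F^2\le CL/m.$$

By Cauchy–Schwarz, the products containing $V_2$ contribute $O(L/\sqrt m)$, and $U_3V_1$ contributes $O(\sqrt{cL/m})$. Since $U_2$ has rank at most one, $|\mathrm{tr}(U_2V_1)|\le\|U_2\|_F\|V_1\|$, so this product contributes $O(\sqrt{L/m})$. All three contributions tend to zero.

It remains to treat $U_1V_1$. Lemma 2(iv) gives $(K_j)_{ii}\,\mathrm{tr}(Q_iQ_j)=1-d_i/m+o(1)$ uniformly. Also, $\sum_j(K_i\psi)_j\psi_j=\|D_i\psi\|^2$ and $\sum_{i,j}|(K_i\psi)_j\psi_j|\le C$. Hence
$$\sum_i\mathrm E\,\delta(f^i)\delta(h^i)=\sum_i\Big(1-\frac{d_i}m\Big)\mathrm E\|D_i\psi\|^2+o(1).\tag{12}$$

*Step 4: conclusion.* Add (10), (11) and twice (12), and apply Lemma 5 with $a_i=3-2d_i/m$. For these weights, $a_i/(m-d_i)=2/m+1/(m-d_i)$. We obtain
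$$\sum_i\mathrm E\{\delta(f^i)+\delta(h^i)\}^2\le\Big(2\gamma+\frac{2\gamma}{1-\gamma}\Big)\mathrm E\|\Psi\|_F^2+o(1)=4\sigma^2\,\mathrm E\|\Psi\|_F^2+o(1).$$
By (9) and Cauchy–Schwarz,
$$|\mathrm E\,\mathrm{tr}(\Psi^TH\Psi)|\le2\sigma\,\mathrm E\|\Psi\|_F^2+o(1).$$
Lemma 3 now gives $\mathrm E\max\{\lambda_{\max}(\pm H)-2\sigma,0\}\le2/T+o(1)$. Since $T$ is arbitrary, the second claim follows. $\square$

For $\lambda>2\sigma$, let $g(\lambda)$ be the solution in $(0,1/\sigma)$ of $\sigma^2g+1/g=\lambda$. This is the semicircle Stieltjes transform used in Section 3. The next proof follows the usual Schur complement method (Bai and Silverstein, 2010). An extra step is needed because deleting a node changes the regressions of its neighbors.

**Lemma 7.** *Fix $\lambda>2\sigma$, and let $R=(\lambda I-H)^{-1}$ or $R=(\lambda I+H)^{-1}$. Then $\max_iR_{ii}\le g(\lambda)+o_P(1)$. Under (C4), also $\min_iR_{ii}\ge g(\lambda)-o_P(1)$.*

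*Proof:* The two signs are treated identically, so take the first. All estimates hold uniformly over the nodes, on an event of probability tending to one. By Lemma 6, $R$ is positive definite and $\|R\|+\|R^{-1}\|\le C$.

*Step 1: deleting a node.* Fix $i$. For $j\in N_i$, let $D_j'$ and $Q_j'$ be formed from $N_j\setminus\{i\}$. The formulas for partitioned regression give
$$W_{ij}=(K_j)_{ii}\,z_i^TQ_j'z_j,\qquad D_j'^{\,T}z_j=We_j-W_{ij}e_i+W_{ij}D_j'^{\,T}z_i.\tag{13}$$
Thus the error matrix of the graph without $i$ differs from the corresponding minor of $W$ by the columns $W_{ij}D_j'^{\,T}z_i$, $j\in N_i$. Each has norm at most $C\sqrt{\log p/m}$, and each row meets the supports of at most $c$ of them. The difference therefore has norm at most $C\sqrt{c\log p/m}=o(1)$.

Let $R^{[i]}$ be the resolvent of the minor of $H$ without row and column $i$. Let $R^{(i)}$ be the resolvent recomputed on the graph without $i$. Pad both with zeros. Then $R^{(i)}$ is independent of $z_i$, and
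$$\|R^{(i)}-R^{[i]}\|=o(1),\qquad \mathrm{rank}(R-R^{[i]})\le1,\qquad \|R-R^{[i]}\|\le C.\tag{14}$$

*Step 2: the $i$-th column.* For $j\in N_i$, let $Q_j''$ be formed from $N_j\setminus(N_i\cup\{i\})$. Let $M_i$ be the $m\times p$ matrix with columns
$$M_ie_j=\tfrac12\{u_{ij}+Q_j''z_j/(m-d_j)\}\quad(j\in N_i),$$
and zero columns elsewhere. It is independent of $z_i$. Given $\{z_k:k\notin N_i\}$, the vectors $Q_j''z_j$ are independent Gaussians with covariance at most $I$. The net argument in Lemma 2 therefore gives $\|M_i\|^2\le C/m$, and so $\|M_i\|_F\le C$.

The projection $Q_j''-Q_j'$ has rank at most $c$ and is independent of $(z_i,z_j)$. Hence $|z_i^T(Q_j''-Q_j')z_j|\le C\sqrt c\log p$. With (13) and Lemma 2(iv), this gives
$$\|He_i-M_i^Tz_i\|=o(1).\tag{15}$$

Next, $u_{ij}=(K_i)_{jj}\bar Qz_j$, where $\bar Q$ is formed from $N_i\setminus\{j\}$. The pair $(\bar Q,Q_j'')$ is independent of $z_j$, and its members differ from $Q_i$ and $Q_j$ by projections of rank at most $c+1$. By (2) and Lemma 2(iv),
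$$s_{ij}:=\|M_ie_j\|^2=\frac14\Big(\frac1{m-d_i}+\frac1{m-d_j}+\frac2m\Big)+o(1/m).$$
So $\sum_{j\in N_i}s_{ij}\le\sigma^2+o(1)$, with equality under (C4).

*Step 3: off-diagonal entries.* For $l\ne j$, we have $R_{lj}=R_{jj}(R^{[j]}He_j)_l$. Use (14) and (15) to replace $R^{[j]}He_j$ by $R^{(j)}M_j^Tz_j$. Apply (2) in $z_j$, and use (14) again to return to $R$. This gives, for $j\in N_i$,
$$\sum_{l\in N_i\setminus\{j\}}R_{lj}^2\le C\|R_{N_i,\cdot}\,M_j^T\|_F^2+o(1)\le\frac Cm\|R_{N_i,N_j}\|_F^2+o(1).$$
Moreover,
$$\sum_{j\in N_i}\|R_{N_i,N_j}\|_F^2=\sum_k|N_i\cap N_k|\sum_{l\in N_i}R_{lk}^2\le(1+c)\,d_i\|R\|^2.$$
Hence $\sum_{j\ne l\in N_i}R_{lj}^2=o(m)$.

*Step 4: the equation for the diagonal.* By the Schur complement formula, (14), (15) and (2),
$$1/R_{ii}=\lambda-(He_i)^TR^{[i]}He_i=\lambda-\mathrm{tr}(RM_i^TM_i)+o(1).$$
Since $\|M_i^TM_i\|_F\le C/\sqrt m$, Step 3 removes the off-diagonal terms of the trace. Thus
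$$1/R_{ii}+\sum_{j\in N_i}s_{ij}R_{jj}=\lambda+o(1).\tag{16}$$
For $q(\lambda)=\max_iR_{ii}$, it follows that $\sigma^2q+1/q\ge\lambda-o(1)$.

The function $q$ is Lipschitz and bounded away from zero on $[\lambda,\lambda+2\sigma]$. By a finite grid argument, the last inequality holds uniformly on this interval, and it excludes the value $q=1/\sigma$ there. At the right endpoint, $q<1/\sigma$ by Lemma 6. Continuity gives $q(\lambda)<1/\sigma$. As $x\mapsto\sigma^2x+1/x$ decreases on $(0,1/\sigma)$, we conclude that $q(\lambda)\le g(\lambda)+o(1)$.

Under (C4), apply (16) at a node attaining $q'=\min_iR_{ii}$. This gives $\sigma^2q'+1/q'\le\lambda+o(1)$, so $q'\ge g(\lambda)-o(1)$. $\square$

The last lemma uses conjugation by random signs, a device that Anderson and Farrell (2014) used to produce asymptotic freeness.

**Lemma 8.** *Let $R$ be as in Lemma 7, and let $R_0$ be its diagonal part. Then*
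$$\lambda_{\max}(R^{1/2}PR^{1/2})=\lambda_{\max}(R_0^{1/2}PR_0^{1/2})+o_P(1).$$
*The eigenvalue on the right lies between $\lambda_{\max}(P)\min_iR_{ii}$ and $\lambda_{\max}(P)\max_iR_{ii}$. The same statements hold for $-P$.*

*Proof:* Write $P=VJV$, where $V=(P^2)^{1/4}$ and $J=\mathrm{sign}(P)$. We have $\|V\|\le C$ and
$$\|Ve_i\|^2\le\{(P^2)_{ii}\}^{1/2}\le\rho\sqrt m=:\nu^2.$$
By (C3), $\nu\log p\to0$.

Let $\Xi$ and $\Xi'$ be independent diagonal matrices of independent random signs. Let $M$ be a fixed symmetric matrix with zero diagonal and $\|M\|\le C$. Decoupling (de la Peña and Giné, 1999, Theorem 3.1.1) gives
$$\mathrm E\|V\Xi M\Xi V\|\le C\,\mathrm E\|V\Xi M\Xi'V\|.$$
We use the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1). For fixed $p\times p$ matrices $A_i$ and independent signs $\xi_i$, it states that
$$\mathrm E\Big\|\sum_i\xi_iA_i\Big\|\le C\sqrt{\log p}\,\max\Big\{\Big\|\sum_iA_iA_i^T\Big\|,\Big\|\sum_iA_i^TA_i\Big\|\Big\}^{1/2}.$$
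Apply it conditionally on $\Xi'$, with $A_i=Ve_ib_i^T$ and $b_i=V\Xi'Me_i$. The resulting bound is $C\sqrt{\log p}\,(\max_i\|b_i\|+\nu)$. Since $\mathrm E\|b_i\|^2\le C\nu^2$, the Khintchine–Kahane inequality at moment $\log p$ gives $\mathrm E\max_i\|b_i\|\le C\nu\sqrt{\log p}$. Therefore
$$\mathrm E\|V\Xi M\Xi V\|\le C\nu\log p\to0.$$

Replacing $Z$ by $Z\Xi$ preserves its law and replaces $R$ by $\Xi R\Xi$. Taking $M=R-R_0$, conditionally on $Z$, we obtain $VRV=VR_0V+o_P(1)$.

The matrix $R^{1/2}PR^{1/2}$ has the same eigenvalues as $(VRV)^{1/2}J(VRV)^{1/2}$, and likewise for $R_0$. The first claim now follows from the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices. The second follows from the Rayleigh quotient, because $\mathrm{tr}P=0$ implies $\lambda_{\max}(P)\ge0$. The argument is unchanged for $-P$. $\square$
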